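# A tight trade-off between time and accuracy for finding a small subset that approximates the centroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worah and Sen showed how to find, in linear time, $m=1/\varepsilon$ points of an $n$-point set whose centroid approximates the centroid of the set within a factor $1+\varepsilon$. We determine how far this can be improved when the set contains $m$ points with exactly the right centroid and no larger variance. The factor $1+\varepsilon-j\varepsilon^2$ can be attained in time $n^{O(j)}$. Under the randomized Gap Exponential Time Hypothesis it requires time $n^{\Omega(j)}$, for every $j$ between an absolute constant and $m$. Under this hypothesis, therefore, the factor $1+\varepsilon$ is optimal for linear time up to $O(\varepsilon^2)$, even on inputs that have an exact solution. The lower bound rests on an agreement lemma that we prove by counting clusters in site percolation.

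*Keywords:* Computational geometry; Clustering; Derandomization; Hardness of approximation

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb R^d$, with centroid $c(S)=\frac1n\sum_{s\in S}s$ and variance $\mathrm{Var}(S)=\frac1n\sum_{s\in S}\|s-c(S)\|^2$. The *ratio* of a point $p$ is

$$\frac{\frac1n\sum_{s\in S}\|s-p\|^2}{\mathrm{Var}(S)}=1+\frac{\|p-c(S)\|^2}{\mathrm{Var}(S)}.$$

Throughout, $m$ is a positive integer, $\varepsilon=1/m$, and logarithms are to base 2. Worah and Sen [1] find, in $O(mdn)$ time, a multiset of $m$ points of $S$ whose centroid has ratio at most $1+\varepsilon$. Some inputs have no substantially better multiset. We ask what can be done on inputs that have a perfect one.

Call $S$ *$k$-exact* if it has a $k$-point subset $T^*$ with $c(T^*)=c(S)$ and $\mathrm{Var}(T^*)\le\mathrm{Var}(S)$. Call $S$ *spherical* if its points are equidistant from $c(S)$. For spherical sets the variance condition is automatic. Our main result is the following; the hypotheses ETH and Gap-ETH, in their randomized forms, are stated in Section 2.

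**Theorem 1.** *Consider the task of selecting a multiset of at most $m$ points from an $m$-exact set so that its centroid has small ratio.*

*(i) For $1\le j\le m$, ratio $1+\varepsilon-j\varepsilon^2$ can be attained deterministically with $O(md\,n^{2j+1})$ arithmetic operations.*

*(ii) Assume Gap-ETH. There are constants $\gamma>0$ and $j_0$ such that, for all fixed integers $m\ge j\ge j_0$, no randomized algorithm attains this ratio in time $O(n^{\gamma j})$.*

*(iii) Assume ETH. There is a constant $A$ such that no randomized algorithm running in time polynomial in $n,d,m$ attains ratio $1+\varepsilon-\varepsilon^2(\log m)^A$ for all large $m$.*

A lower bound persists when the exact subset is much smaller than the permitted output.

**Theorem 2.** *Assume Gap-ETH. Fix integers $j_0\le j\le k\le m$ and let $L=\min\{m/k,\log m\}$. No randomized $O(n^{\gamma j})$-time algorithm selects, from every $k$-exact set, at most $m$ points whose centroid has ratio at most $1+(1-jL/k)\varepsilon$.*

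All these lower bounds hold for spherical sets with coordinates in $\{0,\pm1\}$ and $d\le m^{O(1)}\log n$. They also hold if the algorithm may return any convex combination of $m$ points.

## 2. Preliminaries and background

The algorithm of [1] derandomizes a sampling lemma of Inaba, Katoh and Imai [2]. Hanneke et al. [3] show, using the regular simplex, that the factor $1+\varepsilon$ is existentially optimal as $d\to\infty$. Tinarrage [4] finds the sharp constant in each dimension when the error is measured against the radius. These results concern inputs on which no good subset exists.

On the computational side, Foster, Karloff and Thaler [5] prove hardness of sparse regression when an exact sparse solution exists. Har-Peled, Indyk and Mahabadi [6] give conditional lower bounds for finding an approximately nearest simplex spanned by input points. These bounds do not locate the threshold of hardness relative to the sampling error $\mathrm{Var}(S)/m$.

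The closest work in technique is that of Dinur and Manurangsi [7]. As they do, we take random subsets of the clauses of a formula and compare partial assignments on their overlaps. Their agreement theorem loses a factor $2^{(\log k)^{1/2+\rho}}$ on $k$ subsets, for fixed $\rho>0$, whereas Theorem 1(ii) can afford only a constant. We replace it with Lemmas 3 and 4. The cluster counting in Lemma 3 is borrowed from proofs of uniqueness of the infinite cluster in percolation [8,9]. Encoding agreement as cancellation of vectors goes back to Arora et al. [10].

A *$(\Delta,\eta)$-gap formula* is a 3-CNF formula with $N$ clauses, each variable occurring in at most $\Delta$ of them, that is either satisfiable or *far*. Far means that every assignment violates at least $\eta N$ clauses.

- **ETH** [11]: no randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$.
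- **Gap-ETH** [12,13]: for some constants $\Delta,\eta,\theta>0$, no randomized algorithm decides satisfiability of $(\Delta,\eta)$-gap formulas in time $O(2^{\theta N})$.

The bound on occurrences is no restriction, by [14]. Dinur's PCP theorem [15], combined with [14], gives constants $\Delta,\eta,A_0$ and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to equisatisfiable $(\Delta,\eta)$-gap formulas with $N_0\le N\le O(N_0\log^{A_0}N_0)$ clauses.

We use three standard tools.

- *McDiarmid's inequality.* A function of $r$ independent variables, each of which can change it by at most $B$, exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/(rB^2))$.
- *Hardy's inequality.* If $A_r$ is the average of the first $r$ terms of a nonnegative sequence $(n_i)$, then $\sum_r A_r^2\le4\sum_i n_i^2$.
- *The Margulis–Russo formula.* If $O$ contains each element of $[k]$ independently with probability $t$, then every real function $f$ satisfies

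$$\frac{d}{dt}E_t[f(O)]=\sum_{x\in[k]}I_x(f),\qquad I_x(f)=E_t\big[f(O\cup\{x\})-f(O\setminus\{x\})\big].\tag{1}$$

The upper bound needs only the classical formula for sampling without replacement.

**Lemma 1.** *Let $T^*$ consist of $k\ge2$ points with centroid $0$, and let $Y$ be the sum of a uniformly random $b$-subset. Then $E[Y]=0$ and*

$$E\|Y\|^2=b\Big(1-\frac{b-1}{k-1}\Big)\mathrm{Var}(T^*).$$

This holds because two distinct random points of $T^*$ have expected inner product $-\mathrm{Var}(T^*)/(k-1)$.

## 3. Derandomization in blocks

The algorithm of [1] fixes one point in each round. We fix $b$ points.

**Algorithm Block-Centroid**

*Input:* A point set $S$, translated so that $c(S)=0$, and integers $b\le m$.

*Output:* A multiset $T$ of $m$ points of $S$.

Start with $T=\emptyset$ and $X=0$. While $|T|<m$:

1. Let $r=\min\{b,\,m-|T|\}$.
2. Find $(s_1,\dots,s_r)\in S^r$ minimizing $\|X+s_1+\dots+s_r\|$.
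3. Add these points to $T$ and their sum to $X$.

**Lemma 2.** *If $S$ is $k$-exact and $b=2j+1\le k\le m$, then $c(T)$ has ratio at most $1+(1-j/k)\varepsilon$.*

**Proof.** The best $r$-tuple is at least as good as a random $r$-subset of $T^*$. By Lemma 1, a round increases $\|X\|^2$ by at most $r(1-\frac{r-1}{k-1})\mathrm{Var}(S)$. At least $m/2$ points are chosen in rounds with $r=b$. Hence at the end

$$\|X\|^2\le\Big(m-\frac m2\cdot\frac{2j}{k-1}\Big)\mathrm{Var}(S)\le m\Big(1-\frac jk\Big)\mathrm{Var}(S),$$

and $c(T)=X/m$. □

*Time complexity:* A round takes $O(rd\,n^r)$ operations, so the total is $O(md\,n^{2j+1})$. If $2j+1>k$, exhaustive search finds $k$ points with the exact centroid within the same bound. Taking $k=m$ proves Theorem 1(i).

## 4. The lower bound

Fix $\Delta$ and $\eta$; implicit constants may depend on them. Let $2\le k\le m$, and let $\alpha$ satisfy $1/m\le\alpha\le1/(\Delta+1)$. We call the elements of $[k]$ *classes*.

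Each class will receive about an $\alpha$ fraction of the clauses of a formula, and points will encode assignments satisfying those clauses. Two points partly cancel when their assignments agree. We show that, for a far formula, there is little agreement among any $m$ of these assignments.

### 4.1. A percolation lemma

Define a random set $O\subseteq[k]$ as follows. Choose $t$ uniformly from $[\Delta\alpha,(\Delta+1)\alpha]$, and then include each class independently with probability $t$. Denote this distribution by $\mathcal D$.

Let $G$ be a graph in which every vertex has a class, and adjacent vertices have different classes. A vertex is *open* if its class is in $O$. Let $G[O]$ be the subgraph induced by the open vertices.

Let $\Gamma$ be a set of $D\ge1$ vertices of distinct classes. We say that $O$ *splits* $\Gamma$ if one must discard at least $\alpha D/6$ open members of $\Gamma$ for the remaining open members to lie in a single component of $G[O]$.

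**Lemma 3.** *Suppose that $G$ has $M\ge1$ vertices, occupying $K$ classes, and that every vertex $z$ has a set $\Gamma(z)$ of $D\ge1$ neighbours of distinct classes. Then some vertex $z$ satisfies*

$$\Pr_{O\sim\mathcal D}[O\text{ splits }\Gamma(z)]\le\frac{6(\Delta+1)}{\alpha D}\min\Big\{\frac MK,\ \log M\Big\}.$$

**Proof.** It suffices to find one vertex for each of the two bounds.

*The bound $M/K$.* Let $\kappa(O)$ be the number of components of $G[O]$. Each open vertex contributes to $\kappa$ the reciprocal of the size of its component. So for every $t$,

$$E_t[\kappa]\le Mt\,E\Big[\frac1{1+\mathrm{Bin}(D,t)}\Big]\le\frac M{D+1}.\tag{2}$$

Choose one vertex $z_x$ in each occupied class $x$. Starting from $G[O\setminus\{x\}]$, insert the vertices of class $x$ one at a time, beginning with $z_x$. A vertex without open neighbours increases the number of components by one, and no other vertex increases it.

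If $O$ splits $\Gamma(z_x)$, then $z_x$ has neighbours in two components of $G[O\setminus\{x\}]$, and inserting it decreases the number. Summing over $x$ and using (1),

$$\sum_x\Pr\nolimits_t[O\text{ splits }\Gamma(z_x)]\le M(1-t)^D-\frac d{dt}E_t[\kappa].$$

Average over $t$, which ranges over an interval of length $\alpha$. The first term is at most $M(1-\alpha)^D\le M/(\alpha D)$. By (2), the second has average at most $M/(\alpha D)$. Thus some $\Gamma(z_x)$ is split with probability at most $2M/(K\alpha D)$.

*The bound $\log M$.* Let $C_z(O)$ be the component of $z$ in the subgraph induced by $z$ and the open vertices. Put $f_z(O)=\log|C_z(O)|$. This function is nondecreasing in $O$ and takes values in $[0,\log M]$. Choose $z$ minimizing $E_{\mathcal D}[f_z]$.

If $a\in\Gamma(z)$ is open, then $C_a$ is a component of $G[O]$ contained in $C_z$. Call $a$ *small* if it is open and $|C_a|\le|C_z|/2$. The open members of $\Gamma(z)$ that are not small lie in one component. A split therefore requires at least $\alpha D/6$ small members.

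Let $a\in\Gamma(z)$ have class $y$. When $a$ is open, $f_z-f_a$ is nonnegative, and when $a$ is small it is at least 1. By monotonicity,

$$\begin{aligned}\Pr\nolimits_t[a\text{ is small}]&\le t\,E_t\big[f_z(O\cup\{y\})-f_a(O\cup\{y\})\big]\\&\le(\Delta+1)\alpha\,\big(E_t[f_z]+I_y(f_z)-E_t[f_a]\big).\end{aligned}$$

Sum over $a\in\Gamma(z)$ and average over $t$. The terms $E_t[f_z]-E_t[f_a]$ have nonpositive average, by the choice of $z$. The classes $y$ are distinct and all the $I_x(f_z)$ are nonnegative. Hence, by (1), the sum of the terms $I_y(f_z)$ has average at most $(\log M)/\alpha$.

The expected number of small members is thus at most $(\Delta+1)\log M$. Markov's inequality completes the proof. □

### 4.2. An agreement lemma

Let $\varphi$ be a $(\Delta,\eta)$-gap formula with $N\ge m^3$ clauses, and hence at most $3N$ variables. We make the following independent random choices.

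1. For each clause $C$, form $R_C\subseteq[k]$ by including each class with probability $\alpha$.
2. For each variable $u$, choose $t_u$ uniformly from $[\Delta\alpha,(\Delta+1)\alpha]$. Let $\rho_u\le\Delta\alpha$ be the probability that a given class lies in $\bigcup_{C\ni u}R_C$. Form $O_u$ from this union by adding each class with probability $(t_u-\rho_u)/(1-\rho_u)$.

Each $O_u$ has distribution $\mathcal D$. Put $V_x=\{u:x\in O_u\}$. If $x\in R_C$, then $V_x$ contains the variables of $C$.

A *label* of class $x$ is an assignment to $V_x$ that satisfies every clause $C$ with $x\in R_C$. Labels of different classes $x,y$ are *partners* if they agree on $V_x\cap V_y$. In a set of labels, the *degree* of a label is the number of classes in which it has a partner belonging to the set. Put

$$h=\frac{36\Delta+44}{\eta\,\alpha}.$$

**Lemma 4.** *With probability $1-o(1)$ as $N\to\infty$, the following hold.*

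*(a) $|V_x|\le(3\Delta+4)\alpha N$ for every class $x$.*

*(b) If $\varphi$ is far, then every set of $M$ labels, $1\le M\le m$, occupying $K$ classes contains a label of degree at most $h\min\{M/K,\log m\}$.*

**Proof.** Regard the choices for one clause, or for one variable, as a single random variable. There are at most $4N$ of these, and they are independent.

We have $E|V_x|\le3(\Delta+1)\alpha N$, and each random variable changes $|V_x|$ by at most 3. Since $\alpha^2N\ge N^{1/3}\ge k$, part (a) follows from McDiarmid's inequality and a union bound.

For (b), a *pattern* consists of a graph $G$ on at most $m$ vertices, with classes as in Section 4.1, and a set $\Gamma$ of $D\ge1$ vertices of distinct classes. There are $2^{O(m^2)}$ patterns. A clause $C$ is *lost* for a pattern if either

- fewer than $\alpha D/2$ members of $\Gamma$ have their class in $R_C$, or
- $O_u$ splits $\Gamma$ for some variable $u$ of $C$.

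By Chebyshev's inequality, a clause is lost with probability at most

$$P=\frac4{\alpha D}+3\Pr_{O\sim\mathcal D}[O\text{ splits }\Gamma].$$

Each random variable affects whether a clause is lost for at most $3\Delta$ clauses. So with probability $1-2^{O(m^2)}e^{-\Omega(N)}=1-o(1)$, every pattern has at most $(P+\eta/2)N$ lost clauses. Assume this from now on.

Take a set of labels as in (b), with minimum degree $D$. We may assume $D\ge1$. Let $G$ be its graph of partners, and let $\Gamma=\Gamma(z)$ be given by Lemma 3.

Adjacent vertices of $G[O_u]$ give the variable $u$ the same value, so this value is constant on each component. If $O_u$ does not split $\Gamma$, we can therefore choose a value $g(u)$ from which fewer than $\alpha D/6$ of the open members of $\Gamma$ differ. Define $g$ arbitrarily on the other variables.

Suppose $C$ is not lost. At least $\alpha D/2$ members of $\Gamma$ have their class in $R_C$, and each of them satisfies $C$. For each of the at most three variables of $C$, fewer than $\alpha D/6$ of them differ from $g$. Hence one of them agrees with $g$ on all variables of $C$, and $g$ satisfies $C$.

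Since $\varphi$ is far, at least $\eta N$ clauses are lost. Therefore

$$\frac\eta2\le P\le\frac{18\Delta+22}{\alpha D}\min\Big\{\frac MK,\log m\Big\},$$

which is the required bound on $D$. □

### 4.3. From labels to vectors

Let $j_0\le j\le k$, and choose $\alpha=\Theta(1/j)$ so that $h=j/320$. The conditions on $\alpha$ hold if $j_0\ge10$ is a large enough constant. Put $\beta=1/\lceil4k/j\rceil$, so that

$$\frac{64h}{k}=\frac j{5k}\le\beta\le\frac j{4k}.\tag{3}$$

Take orthonormal vectors $e_{\{x,y\},\sigma}$, one for each pair of classes and each assignment $\sigma$ to $V_x\cap V_y$. Let $s_1,\dots,s_k$ be the unit vertices of a regular simplex centred at the origin. For a label $a$ of class $x$, define the unit vectors

$$v_a=\frac1{\sqrt{k-1}}\sum_{y\ne x}\operatorname{sgn}(y-x)\,e_{\{x,y\},\,a|_{V_x\cap V_y}},\qquad p_a=\big(\sqrt{1-\beta}\;v_a,\ \sqrt\beta\;s_x\big).$$

Partners cancel in one coordinate of the first part. The second part penalizes concentrating on a few classes. If $\varphi$ is satisfiable, the $k$ restrictions of a satisfying assignment are labels whose vectors $p_a$ sum to zero.

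**Lemma 5.** *Suppose that $\varphi$ is far and that Lemma 4(b) holds. Give $r\le m$ distinct labels nonnegative weights $w_a$ of total $W\le1$. Then, with $L=\min\{m/k,\log m\}$,*

$$\Big\|\sum_a w_ap_a\Big\|^2\ge(1-\beta)(2\varepsilon W-\varepsilon^2r)-\beta L\varepsilon W.$$

**Proof.** Call a label *heavy* if $w_a>\varepsilon/4$, and *light* otherwise. Order the heavy labels by repeatedly removing one of minimum degree among those remaining. Let $D_a$ be the degree of $a$ when it is removed, and put $F=\sum_{a\text{ heavy}}w_aD_a$. We first show that

$$\Big\|\sum_a w_av_a\Big\|^2\ge2\varepsilon W-\varepsilon^2r-\frac{4\varepsilon F}{k-1}.\tag{4}$$

Fix a coordinate $(\{x,y\},\sigma)$. Let $U_x$ and $U_y$ be the sets of given labels of classes $x$ and $y$ that use it, and let $\xi=w(U_x)-w(U_y)$. A heavy label in one of these sets is *charged* at this coordinate if the other set contains a later heavy label. We claim that

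$$\xi^2\ge\sum_{a\in U_x\cup U_y}(2\varepsilon w_a-\varepsilon^2)-4\varepsilon\sum_{a\text{ charged}}w_a.\tag{5}$$

If all these labels are light, the right side is nonpositive. Otherwise, by symmetry, let the last heavy one be in $U_x$. Then

$$\xi^2\ge2\varepsilon\xi-\varepsilon^2=2\varepsilon\,w(U_x\cup U_y)-\varepsilon^2-4\varepsilon\,w(U_y).$$

Every heavy label of $U_y$ is charged, and every light one has $4\varepsilon w_a\le\varepsilon^2$. As $U_x$ is nonempty, (5) follows.

Each label uses $k-1$ coordinates, and a heavy label $a$ is charged at no more than $D_a$ of them. Summing (5) and dividing by $k-1$ gives (4).

Next we bound $F$. Lemma 4(b) gives $F\le hW\log m$ at once.

For a second bound, let $W_x$ be the total weight in class $x$, and put $Q=\sum_xW_x^2$. The number $n_x$ of heavy labels in class $x$ is at most $4W_x/\varepsilon$. Let $A_i$ be the average of the $i$ largest numbers $n_x$; it is nonincreasing in $i$.

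List the classes containing heavy labels as $x_1,x_2,\dots$, in the reverse of the order in which the removal process exhausts them. When a label $a$ of class $x_i$ is removed, at least $i$ classes are occupied. The average number of labels per occupied class is then at most $A_i$, so $D_a\le hA_i$. By the Cauchy–Schwarz and Hardy inequalities,

$$F\le h\sum_iW_{x_i}A_i\le2h\sqrt Q\,\Big(\sum_xn_x^2\Big)^{1/2}\le\frac{8hQ}{\varepsilon}.$$

Put $Q'=Q-W^2/k\ge0$. Since $W\le1$, we have $Q\le Q'+(m/k)\varepsilon W$. The two bounds on $F$, together with (3), give

$$\frac{4\varepsilon F}{k-1}\le\beta\min\{Q,\ \varepsilon W\log m\}\le\beta Q'+\beta L\varepsilon W.\tag{6}$$

Finally, $\|\sum_xW_xs_x\|^2=(kQ-W^2)/(k-1)\ge Q'$. So the second part of $\sum_aw_ap_a$ contributes at least $\beta Q'$ to the squared norm. Adding this to $1-\beta$ times (4), and using (6), proves the lemma. □

### 4.4. The reduction

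We may assume that every class has a label, since otherwise $\varphi$ is unsatisfiable. Among labels with the same vector $p_a$, keep only one.

*Centring.* Let $q=m^2+1$, and let $u_1,\dots,u_q$ be the unit vertices of a regular simplex centred at the origin. Define

$$S=\{p_a\otimes u_\tau:\ a\text{ a label},\ \tau\in[q]\}.$$

These points are distinct unit vectors with sum zero. Thus $S$ is spherical, $c(S)=0$ and $\mathrm{Var}(S)=1$. If $\varphi$ is satisfiable, then $S$ is $k$-exact: take the $k$ vectors $p_a$ that sum to zero and tensor them with $u_1$.

Suppose $\varphi$ is far and Lemma 4(b) holds. Write a convex combination of at most $m$ points of $S$ as $Y=\sum_\tau Y_\tau\otimes u_\tau$. Apply Lemma 5 to each $Y_\tau$. The total weights sum to 1 and the numbers of labels sum to at most $m$, so

$$\|Y\|^2=\frac q{q-1}\sum_\tau\|Y_\tau\|^2-\frac1{q-1}\Big\|\sum_\tau Y_\tau\Big\|^2\ge(1-\beta-\beta L)\varepsilon-\varepsilon^2.$$

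*Reducing the dimension.* At most $n=|S|$ of the vectors $e_{\{x,y\},\sigma}$ are used. Replace them by independent random vectors in $\{\pm\ell^{-1/2}\}^\ell$, using a separate copy of $\mathbb R^\ell$ for each pair $\{x,y\}$. By Hoeffding's inequality, some $\ell=O(m^4\log n)$ makes all their mutual inner products at most $\varepsilon^2$ in absolute value, with probability at least $0.99$.

This replacement preserves unit lengths and linear relations. It changes each inner product between points of $S$, and hence $\|Y\|^2$, by at most $\varepsilon^2$. By (3) and $j\ge10$, we have $2\varepsilon\le\beta$. So for a far formula, every such $Y$ now satisfies

$$\|Y\|^2\ge(1-3\beta L)\varepsilon>\Big(1-\frac{jL}k\Big)\varepsilon.\tag{7}$$

*Coordinates.* Represent vertex $i$ of each regular simplex, up to scale, by $\sum_{i'\ne i}\operatorname{sgn}(i'-i)e_{\{i,i'\}}$. Repeat the coordinates of $v_a$ exactly $1/\beta-1$ times and those of $s_x$ exactly $\ell$ times. This realizes $S$, up to a common scale factor, with coordinates in $\{0,\pm1\}$ and $d\le m^{O(1)}\log n$.

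*Time complexity:* We stop and reject if Lemma 4(a) fails. Otherwise $n\le m^{O(1)}2^{BN/j}$ for a constant $B$ depending only on $\Delta$ and $\eta$. The set $S$ is constructed in time $N^{O(1)}2^{O(N/j)}$.

**Proof of Theorem 2 and Theorem 1(ii).** Take $\Delta,\eta,\theta$ from Gap-ETH and put $\gamma=\theta/(2B)$. Enlarge $j_0$ so that the construction takes time $O(2^{\theta N/2})$.

Suppose the algorithm in Theorem 2 exists. Run it on $S$ for its allotted time $O(n^{\gamma j})=O(2^{\theta N/2})$. Accept if it returns a convex combination of at most $m$ points with ratio at most $1+(1-jL/k)\varepsilon$. To check this, it suffices to compute the ratio to within the constant gap in (7).

A satisfiable formula is accepted with probability at least $2/3-0.01-o(1)$. By (7), a far formula is accepted with probability at most $0.01+o(1)$. A constant number of repetitions contradicts Gap-ETH. Theorem 1(ii) is the case $k=m$, where $L=1$. □

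**Proof of Theorem 1(iii).** Apply the PCP theorem to a formula with $N_0$ clauses. Run the reduction with $k=m=\lfloor N^{1/3}\rfloor$ and $j=\lfloor(\log m)^A\rfloor$, where $A=A_0+1$. Then $N/j=O(N_0/\log N_0)$. Both the construction and a polynomial-time algorithm on $S$ take time $2^{o(N_0)}$, and the same acceptance test contradicts ETH. □

## 5. Applications and remarks

Theorem 1 can be read in terms of sample size. For $j\le m/2$, the ratio $1+\varepsilon-j\varepsilon^2$ is what the algorithm of [1] guarantees with $m+\Theta(j)$ points. Under Gap-ETH, a linear-time algorithm can therefore save only a bounded number of points, independent of $\varepsilon$, even on $m$-exact sets. The exponent of the running time grows in proportion to the number of points saved.

Theorem 2 shows that a much stronger promise does not give a constant-factor improvement. Assume Gap-ETH, and fix $0<\delta<1$ and an exponent $b$. There is a constant $C$ such that, for every large $m$, ratio $1+(1-\delta)\varepsilon$ cannot be attained with $m$ points in time $O(n^b)$, even on $\lceil C\log m\rceil$-exact sets.

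Lemma 4 also applies to constraint satisfaction. Regard the $k$ classes as variables and the labels as their values, and require every two values to be partners. If $\varphi$ is satisfiable, all constraints can be met. If it is far, repeatedly removing a label of minimum degree shows that at most $hk$ can be met.

Under Gap-ETH, then, distinguishing value 1 from value at most $j/k$ for binary constraints on $k$ variables over an alphabet $\Sigma$ needs time $|\Sigma|^{\Omega(j)}$, for all fixed $k\ge j\ge j_0$. In particular, no $f(k)|\Sigma|^{O(1)}$-time algorithm has approximation ratio $o(k)$. The best earlier bound we know under Gap-ETH is $k/2^{(\log k)^{1/2+\rho}}$ [7]. Ratio $o(k)$ was excluded in [16] under an average-case hypothesis on planted cliques.

Lemma 2 and Theorem 2 match, up to the constant in the exponent, whenever $k\le m=O(k)$. We have not determined that constant, nor whether the factor $L$ is needed when $m$ is much larger than $k$.
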